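# SHARP GENERIC UNIQUENESS OF BLOCK COMPONENT DECOMPOSITIONS WITH ONE LONG DIMENSION AND AN ARBITRARY ALGEBRAIC ARRAY MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many rank-$(L,L,1)$ terms can be identified in a complex $I\times J\times K$ tensor when the third factor is known to lie on an array manifold. We assume that there are $R\ge2$ terms, that $J\ge LR$ and $L<I$, and that the manifold is an irreducible variety of dimension $d\ge1$ spanning $\mathbb P^{K-1}$. A generic decomposition is unique if $L^2(R-1)<LI(K-1)-d$. It is one of infinitely many if the opposite strict inequality holds. For equality and a smooth manifold, we count the decompositions exactly. For $L\ge2$ this count is one in a single case, which gives a canonical form for generic $3\times12\times5$ tensors. Under a spanning and a separation hypothesis, the sharp bound extends to terms whose columns lie in any irreducible family of subspaces. This covers users that reach the array along several paths.

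## I. INTRODUCTION

Let us start from a tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ that has a Block Component Decomposition in rank-$(L,L,1)$ terms [1], or BCD-$(L,L,1)$:

$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^T)\circ\mathbf c_r,\tag{1}$$

with $\mathbf A_r\in\mathbb C^{I\times L}$, $\mathbf B_r\in\mathbb C^{J\times L}$ and $\mathbf c_r\in\mathbb C^K$. Its $IK\times J$ unfolding is

$$\mathbf T=\sum_{r=1}^R(\mathbf A_r\otimes\mathbf c_r)\,\mathbf B_r^T.\tag{2}$$

Two decompositions count as equal if they have the same terms up to order. A competing decomposition may contain terms of lower rank. A property is generic if it holds outside a proper algebraic subset of the parameter space.

Nion and De Lathauwer [2] studied the case $J\ge LR$. By detecting the rank-1 matrices in the column space of $\mathbf T$, they reduced (1) to Joint Block Diagonalization (JBD). They conjectured generic uniqueness if

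$$LR\le\min(IK,J)\quad\text{and}\quad\binom I2\binom K2\ge L^2\binom R2.\tag{3}$$

Domanov and De Lathauwer [3, Theorem 2.17] proved generic uniqueness if

$$J\ge LR,\qquad I\ge2L,\qquad LR\le(I-1)(K-1).\tag{4}$$

To our knowledge, (4) is the best published general bound for $J\ge LR$, $L\ge2$ and $R>K$. Other sufficient conditions are given in [1], [3], [4].

In the CDMA application of [2], the vector $\mathbf c_r$ is the response of an antenna array to user $r$. It is treated there as arbitrary, but the response of a calibrated array lies on a known manifold. We ask what this knowledge is worth: how many more users become identifiable, and which features of the manifold matter? We work under two assumptions:

- (A1) $J\ge LR$, $R\ge2$ and $1\le L<I$;
- (A2) the points $[\mathbf c_r]$ lie on an irreducible closed variety $\mathcal M\subset\mathbb P^{K-1}$ of dimension $d\ge1$ that is not contained in a hyperplane.

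Competing decompositions must also satisfy (A2). A uniform linear array gives the rational normal curve. Kronecker-structured responses give a Segre variety. The unconstrained problem is $\mathcal M=\mathbb P^{K-1}$.

Put $e=I(K-1)-L(R-1)$. Under (A1) and (A2), we obtain the following results:

- i) the decomposition is generically unique if $Le>d$, and one of infinitely many if $Le<d$ (Theorem 2). Each dimension of $\mathcal M$ thus costs $1/L^2$ of a user, whatever the shape of $\mathcal M$;
- ii) if $Le=d$ and $\mathcal M$ is smooth, we find the exact number of decompositions and all cases in which it is one (Theorem 3, Corollary 2);
- iii) under two further hypotheses, i) holds for any irreducible family of subspaces in place of the spaces $\mathbb C^I\otimes\mathbf c$ (Theorem 1, Corollary 1);
- iv) for $\mathcal M=\mathbb P^{K-1}$, condition (3) implies generic uniqueness, although it does not guarantee that the JBD reformulation applies (Section VI).

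For $L=1$, results i) and ii) follow from the classical trisecant lemma and general position; see [5, Theorem 5.6], [6, Section 8] and, for structured factors, [7]. For $L\ge2$, that argument does not reach the bound, because the column space may contain infinitely many spurious rank-1 matrices while the decomposition is still unique.

We use several known ideas. Dimension counts for array models appear in [8]. The passage from a tensor to its column space is used in [2], [9]. Comparing the tangent spaces of two decompositions is the principle of Terracini's lemma, applied to tensors in [4], [5]. One counting step follows Kruskal's permutation lemma [10], and Section V uses the monodromy method of Harris [11]. The new ingredient is the use of the conormal vectors of minimal rank.

## II. LINK BETWEEN THE BCD AND A SPACE OF CONORMAL MATRICES

We treat a more general model. Let $V=\mathbb C^N$, and let $Y$ be an irreducible closed subvariety of dimension $d$ in the Grassmannian of $n$-dimensional subspaces of $V$. Let $L<n$ and $J\ge LR$. Consider

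$$\mathbf T=\sum_{r=1}^R\mathbf G_r\mathbf B_r^T,\tag{5}$$

where the $L$ columns of $\mathbf G_r$ lie in some $F_r\in Y$. Put

$$e=N-n-L(R-1).$$

Model (2) is the case $N=IK$, $n=I$, $F_r=\mathbb C^I\otimes\mathbf c_r$, and the two definitions of $e$ agree.

A *block* is a pair $(x,F)$, where $F\in Y$ and $x\subset F$ is a subspace of dimension $L$. The blocks form an irreducible variety $X$ of dimension $L(n-L)+d$. We write $x_r$ for the column space of $\mathbf G_r$ and $S=x_1+\dots+x_R$.

In Sections II and III, we assume that $R$ generic members of $Y$ span $V$. For model (2), this means $R\ge K$.

**Lemma 1.** For generic blocks,

$$\dim S=\min(LR,N),\qquad\dim(S+F_r)=\min(n+L(R-1),N).$$

*Proof.* By Rado's theorem [12], generic vectors $v_i\in W_i$, $1\le i\le M$, taken from given subspaces span a space of dimension

$$\min_{Z\subset\{1,\dots,M\}}\Big(\dim\sum_{i\in Z}W_i+M-|Z|\Big).$$

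Let $f(t)$ be the dimension of the sum of $t$ generic members of $Y$. Then $f(0)=0$, $f(1)=n$ and $f(R)=N$. By submodularity of dimension, $f$ is concave.

Listing each $F_s$ $L$ times shows that $\dim S$ is the minimum of $f(t)+L(R-t)$ over $0\le t\le R$. Listing $F_r$ $n$ times instead shows that $\dim(S+F_r)$ is the minimum over $1\le t\le R$. A concave function attains its minimum at an endpoint. ■

Suppose that $LR\le N$. A generic $\mathbf T$ then has rank $LR$ and column space $S=x_1\oplus\dots\oplus x_R$. In any decomposition (5) of $\mathbf T$, the $LR$ columns of the $\mathbf G_r$ must form a basis of $S$. Conversely, a splitting of $S$ into $R$ blocks gives the decomposition with terms $p_r\mathbf T$, where $p_r$ is the projector of $S$ onto $x_r$ along the other blocks.

Hence, we have to study the fibers of the span map

$$\sigma:X^R\dashrightarrow\mathbb G=\mathrm{Gr}(LR,V),$$

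which is defined wherever the sum is direct. Since $\dim\mathbb G=LR(N-LR)$, we have

$$\dim X^R-\dim\mathbb G=R(d-Le).\tag{6}$$

Now assume that the closure $\Sigma$ of the image of $\sigma$ is not all of $\mathbb G$. By generic smoothness, at a generic tuple of blocks, $\Sigma$ is smooth at $S$ and the image of $d\sigma$ is $T_S\Sigma$.

Let $Q=S^\perp\subset V^*$. The tangent space of $\mathbb G$ at $S$ is $\mathrm{Hom}(S,V/S)$, and its dual is $S\otimes Q$. Let

$$\mathcal H\subset S\otimes Q$$

be the annihilator of $T_S\Sigma$. We view its elements as matrices with column space in $S$ and row space in $Q$. The space $\mathcal H$ is nonzero and depends only on $S$. Like the kernel that produces the JBD problem in [2], it splits along the terms.

**Lemma 2.** For generic blocks, $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_R$, with $\mathcal H_r\subset x_r\otimes(S+F_r)^\perp$.

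*Proof.* Moving only the $r$th block produces homomorphisms $S\to V/S$ that vanish on the other blocks. Hence $T_S\Sigma=\bigoplus_rT_r$ with $T_r\subset\mathrm{Hom}(x_r,V/S)$. Moving $x_r$ inside $F_r$ shows that $T_r$ contains $\mathrm{Hom}(x_r,(S+F_r)/S)$. Taking annihilators gives the result. ■

Since $\mathcal H\ne0$, some $S+F_r$ is a proper subspace. Lemma 1 then gives $e\ge1$ and

$$S\cap F_r=x_r,\qquad1\le r\le R.\tag{7}$$

Let $m$ be the smallest rank of a nonzero matrix in $\mathcal H$. Call a subspace $E\subset Q$ *minimal* if $\dim E=m$ and $\mathcal H\cap(S\otimes E)\ne0$. Let $S(E)$ be the sum of the column spaces of the matrices in $\mathcal H\cap(S\otimes E)$. These objects depend only on $S$.

By Lemma 2, every $p_r$ preserves $\mathcal H\cap(S\otimes E)$. Therefore

$$S(E)=\bigoplus_rx_r(E),\qquad x_r(E)=p_rS(E).\tag{8}$$

Put $Z(E)=\{r:x_r(E)\ne0\}$. This set is nonempty for minimal $E$.

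**Lemma 3.** If $E$ is minimal, the spaces $F_r$ with $r\in Z(E)$ do not span $V$.

*Proof.* Let $r\in Z(E)$. Then $\mathcal H_r$ contains a nonzero matrix with row space in $E$. Its rank is at least $m$, so its row space equals $E$. By Lemma 2, $E$ annihilates $F_r$. ■

## III. RECOVERY OF THE BLOCKS

For the general model, we need a spanning hypothesis and a separation hypothesis:

- (H1) $R-L+1$ generic members of $Y$ span $V$;
- (H2) a generic block $(x,F)$ satisfies $x\cap F'=0$ for all $F'\in Y$ other than $F$.

**Proposition 1.** Let $LR\le N$. Assume either (a) model (2) with (A1), (A2) and $R\ge K$, or (b) model (5) with (H1) and (H2). If $\Sigma\ne\mathbb G$, then a generic $S\in\Sigma$ has exactly one splitting into $R$ blocks.

*Proof.* We will find a dense open set $\mathcal U\subset X^R$ in which two tuples with the same span are equal up to order. This suffices. Indeed, it gives $\dim\Sigma=\dim X^R$. The image of the complement of $\mathcal U$ is then not dense in $\Sigma$, so every splitting of a generic $S$ lies in $\mathcal U$.

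We use the following symmetry principle. Suppose that a function of the tuple takes finitely many values and has constructible level sets. Since $X^R$ is irreducible, the function is constant on a dense open set. This set meets its images under permutations of the blocks, so relabeling the blocks does not change the generic value.

The functions below are defined by polynomial conditions and quantifiers. Their level sets are therefore constructible by Chevalley's theorem. We choose $\mathcal U$ so that they are constant on it and all the generic statements above hold there.

*Case (a).* We may assume that any $K$ of the $\mathbf c_r$ are independent. By Lemma 3, $|Z(E)|\le K-1$ for every minimal $E$.

Apply the symmetry principle to the family of sets $\{Z(E):E\text{ minimal}\}$. For some fixed $k$ with $1\le k\le K-1$, this family contains all $k$-subsets of $\{1,\dots,R\}$.

Let $C(E)\subset\mathbb C^K$ be the smallest subspace such that $S(E)\subset\mathbb C^I\otimes C(E)$. It depends only on $S$ and $E$. By (8), it is the span of the $\mathbf c_r$ with $r\in Z(E)$. Call the span of $k$ of the $\mathbf c_r$ a *$k$-span*. The $k$-spans are exactly the spaces $C(E)$ of dimension $k$, so $S$ determines the collection of $k$-spans.

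If $k\ge2$, this collection determines the $(k-1)$-spans. To see this, let $C_0$ be a subspace of dimension $k-1$ that contains exactly $j$ of the $\mathbf c_r$. Each $k$-span through $C_0$ contains exactly $k-j$ of the other $R-j$ vectors. Two such $k$-spans meet in $C_0$, so these sets of vectors are disjoint. The number of $k$-spans through $C_0$ is thus at most

$$\frac{R-j}{k-j}=1+\frac{R-k}{k-j}.$$

Since $R>k$, this is less than $R-k+1$ unless $j=k-1$. A $(k-1)$-span, on the other hand, lies in exactly $R-k+1$ of the $k$-spans.

By descending induction, $S$ determines the lines spanned by the $\mathbf c_r$. It then determines the blocks by (7).

*Case (b).* By (H1) and Lemma 3, $|Z(E)|\le R-L$ for every minimal $E$. For a set of indices $\Gamma$ with $r\notin\Gamma$, define

$$x_r[\Gamma]=\sum\big\{x_r(E):E\text{ minimal},\ Z(E)\subset\Gamma\cup\{r\}\big\}\subset x_r.$$

By the symmetry principle, $\dim x_r[\Gamma]$ depends only on $|\Gamma|$. Call it $g(|\Gamma|)$. Since a minimal $E$ exists,

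$$1\le g(R-L-1)\le g(R-L)\le\dots\le g(R-1)\le L.$$

Two consecutive numbers among these $L+1$ integers must be equal. Hence $g(t)=g(t+1)\ge1$ for some $t\le R-2$.

It follows that adding one index to a set $\Gamma$ of size $t$ does not change $x_r[\Gamma]$. Any two sets of size $t$ are connected by exchanges of one index. Thus $x_r[\Gamma]$ is the same nonzero space $x_r^*$ for all $\Gamma$ of size $t$.

Now let $(x'_j,F'_j)$ be a second tuple in $\mathcal U$ with span $S$, and let $p'_j$ be its projectors. Applying (8) to this tuple gives $p'_jS(E)\subset S(E)$.

Fix $s\ne r$, and choose $\Gamma$ of size $t$ that avoids both $r$ and $s$. Then $x_r^*$ is a sum of spaces $x_r(E)$ with $s\notin Z(E)$. For each of them,

$$p_sp'_j\,x_r(E)\subset p_sS(E)=0.$$

This holds for all $s\ne r$, so $p'_jx_r^*\subset x_r\cap x'_j$ for every $j$.

Since $\sum_jp'_j$ is the identity, $p'_jx_r^*\ne0$ for some $j$. For this $j$, (H2) gives $F'_j=F_r$, and (7) gives $x'_j=x_r$. As $r$ was arbitrary, the two tuples agree up to order. ■

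## IV. UNIQUENESS OF THE BCD

**Theorem 1.** Let $J\ge LR$ and $L<n$, and assume (H1) and (H2). A generic decomposition (5) is unique if $Le>d$. It is one of infinitely many if $Le<d$.

*Proof.* If $Le>d$, then $e\ge1$, so $LR<N$. By (6), $\Sigma\ne\mathbb G$, and Proposition 1 applies.

If $Le<d$ and $LR\le N$, then (6) shows that the fiber of $\sigma$ through a generic tuple has positive dimension there. By (H2), a generic block is determined by $x$. The fiber therefore gives infinitely many decompositions.

If $LR>N$, there are vectors $\mathbf w_r$, not all zero, with $\sum_r\mathbf G_r\mathbf w_r=\mathbf 0$. Replacing each $\mathbf B_r$ by $\mathbf B_r+\mathbf z\mathbf w_r^T$, with $\mathbf z\in\mathbb C^J$ arbitrary, gives infinitely many decompositions. ■

For the BCD-$(L,L,1)$, no spanning hypothesis is needed.

**Theorem 2.** Under (A1) and (A2), a generic decomposition (1) is unique if

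$$L^2(R-1)<LI(K-1)-d.\tag{9}$$

It is one of infinitely many if the opposite strict inequality holds.

*Proof.* Condition (9) is $Le>d$. For $R\ge K$, repeat the proof of Theorem 1 with case (a) of Proposition 1. Here every block is determined by $x$.

For $R<K$, we have $e>K-1\ge d$, so (9) holds. Write $x_r=A_r\otimes\mathbf c_r$. Generically, the $\mathbf c_r$ are independent and the $L$-dimensional spaces $A_r$ are distinct. If a block $A\otimes\mathbf c$ lies in $S$, then $\mathbf c=\sum_rt_r\mathbf c_r$, and $A\subset A_r$ whenever $t_r\ne0$. Only one $t_r$ can be nonzero, so the block is one of the $x_r$. ■

Next, suppose that each user reaches the array along $P$ paths, as in the block component model of [13]. The columns of the $r$th term then lie in $\mathbb C^I\otimes C_r$, where $C_r\subset\mathbb C^K$ has dimension $P$. Without further constraints, these are rank-$(\cdot,L,P)$ terms, for which sufficient uniqueness conditions are given in [1], [14].

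**Corollary 1.** Let the $C_r$ range over an irreducible closed family of dimension $d$. Assume that $P\ge2$, $J\ge LR$, $I\ge L+P-1$, and that $R-L+1$ generic members span $\mathbb C^K$. A generic decomposition is unique if

$$L^2(R-1)<LI(K-P)-d,$$

and it is one of infinitely many if the opposite strict inequality holds. For unconstrained $C_r$, the bound reads $L^2(R-1)<(LI-P)(K-P)$.

*Proof.* Apply Theorem 1 with $N=IK$ and $n=IP$. Only (H2) has to be checked. The matrices of rank less than $P$ form a cone of codimension $I-P+1\ge L$ in $\mathbb C^I\otimes C$. Hence all nonzero elements of a generic block have rank $P$, and each of them determines $C$. In the unconstrained case, $d=P(K-P)$. ■

## V. THE NUMBER OF DECOMPOSITIONS AT THE BOUND

We return to model (1) with $Le=d$. Put $\rho=I-L$ and $q=IK-LR=\rho+e$. The variety of $q\times I$ matrices of rank at most $\rho$ has codimension $Le$. Its degree is [15, Section 14.4]

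$$\Pi=\prod_{i=1}^L\prod_{j=1}^e\frac{\rho+i+j-1}{i+j-1}.\tag{10}$$

This is also MacMahon's count of the plane partitions in an $L\times e\times\rho$ box.

**Theorem 3.** Assume (A1), (A2) and $Le=d$. Let $\mathcal M$ be smooth of degree $\delta$, and put $D=\delta\,\Pi$. Then a generic tensor of the form (1) has exactly $\binom DR$ decompositions. If $J=LR$, the generic tensor of $\mathbb C^{I\times J\times K}$ is of the form (1).

*Proof.* The proof of Theorem 2 shows that $R\ge K$. If $\Sigma\ne\mathbb G$, Proposition 1 would give $\dim\Sigma=\dim X^R$, which equals $\dim\mathbb G$ by (6). Hence $\sigma$ is dominant. This proves the last statement.

*Number of blocks.* Let $W=\{(x,S)\in X\times\mathbb G:x\subset S\}$. It is a Grassmann bundle over $X$, so it is smooth, projective and irreducible. Since $\dim X=Lq$, we have $\dim W=\dim\mathbb G$. The projection $\pi:W\to\mathbb G$ is surjective because $\sigma$ is dominant.

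A generic fiber of $\pi$ is finite and reduced. It corresponds to the points of $\mathcal M$ at which $\mathbb C^I\otimes\mathbf c\to V/S$ has rank at most $\rho$. By the Giambelli–Thom–Porteous formula [15, Section 14.4], it has $\delta\,\Pi=D$ points. It remains to show that any $R$ of them have a direct sum.

*Monodromy.* Let $\mathbb G^\circ$ be the open set over which $\pi$ has finite fibers. Since $W$ is irreducible, the complement of $\mathbb G^\circ$ has codimension at least two. Hence $\mathbb G^\circ$ is simply connected, and the monodromy group of $\pi$ is generated by loops around the components of the branch divisor.

Let $S$ be a generic point of such a component $\Delta$. Near each point above $S$, the map $\pi$ has the local form $(z_1^\mu,z_2,z_3,\dots)$. We show that only one point above $S$ is ramified, and that it has $\mu=2$.

At a ramified point $(x,S)$, the image of $d\pi$ is $T_S\Delta$. This image contains $\mathrm{Hom}(S/x,V/S)$, which is obtained by moving $S$ with $x$ fixed. Thus the conormal line of $\Delta$ lies in $x\otimes Q$. Two blocks in a finite fiber have different $[\mathbf c]$, so their intersection is zero. They cannot both be ramified.

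Next, fix $x=A\otimes\mathbf c$, and write $S/x=\ker\phi$ with $\phi:V/x\to\mathbb C^q$ surjective. Let $A'$ be a complement of $A$ in $\mathbb C^I$. Let $\Theta$ be a complement of $\mathbf c$ in the affine tangent space of $\mathcal M$. Up to a unit, the Jacobian of $\pi$ is the determinant of the map

$$\mathrm{Hom}(A,A')\oplus\Theta\to\mathrm{Hom}(A,\mathbb C^q),\qquad(h,\boldsymbol\theta)\mapsto\big[\mathbf a\mapsto\phi(h(\mathbf a)\otimes\mathbf c+\mathbf a\otimes\boldsymbol\theta)\big].$$

Over $\mathbb G^\circ$, the map $\phi$ is injective on $A'\otimes\mathbf c$. The Jacobian is therefore a unit times the determinant of the induced $d\times d$ matrix

$$\Theta\to\mathrm{Hom}\big(A,\ \mathbb C^q/\phi(A'\otimes\mathbf c)\big).$$

The spaces $x$, $A'\otimes\mathbf c$ and $A\otimes\Theta$ are independent. Hence the entries of this matrix are part of a local coordinate system for $\phi$. The determinant of a matrix of variables defines a reduced hypersurface. So, over $\mathbb G^\circ$, the Jacobian has no square factor on any fiber of $W\to X$. Since it is locally a unit times $z_1^{\mu-1}$, we get $\mu=2$.

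The monodromy group is thus generated by transpositions. It is transitive because $W$ is irreducible, so it is the full symmetric group. Consequently, the ordered $R$-tuples of distinct blocks in $S$ form an irreducible cover of a dense open subset of $\mathbb G$.

Having a direct sum is an open condition on this cover. It holds somewhere because $\sigma$ is dominant. For generic $S$, it therefore holds for all $R$-subsets of the $D$ blocks. ■

**Corollary 2.** Under the assumptions of Theorem 3, the decomposition is generically unique in exactly three cases:

1. $L=1$, $\mathcal M$ is a rational normal curve, and $R=I(K-1)$;
2. $L=1$, $I=2$, $\mathcal M=\mathbb P^{K-1}$ and $R=K$;
3. $L=2$, $I=3$, $K=5$, $\mathcal M=\mathbb P^4$ and $R=6$.

*Proof.* We have to decide when $D=R$. Let $\gamma=K-1-d$. Then $\delta\ge\gamma+1$, and among curves equality holds only for the rational normal curve. From $Le=d$, we get

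$$R=1+e(I-1/L)+\gamma I/L,\qquad D\ge\Pi+\gamma\,\Pi.$$

If $L=1$, then $R=1+e\rho+\gamma I$ and $\Pi=\binom{e+\rho}{\rho}$. We have $\Pi\ge1+e\rho$, with equality if and only if $\min(e,\rho)=1$. We also have $\Pi\ge I$, with equality if and only if $e=1$. Thus $D=R$ exactly in cases 1 and 2.

If $L\ge2$ and $e=1$, the integrality of $R$ forces $\gamma\ge1$. Since $\Pi=\binom IL\ge I$,

$$D\ge I+\gamma I>I+1+(\gamma I-1)/L=R.$$

Finally, let $L,e\ge2$. As a polynomial in $\rho$, (10) has nonnegative coefficients and constant term 1. Its value at $\rho=1$ is $\binom{L+e}L$. By Vandermonde's identity,

$$\Pi-1\ge\rho\Big(Le+\binom L2\binom e2\Big)\ge\rho e\,(L+1-1/L)\ge e\,(I-1/L).$$

The middle inequality is strict unless $L=e=2$. The last is strict unless $\rho=1$. Moreover, $\Pi>I/L$, so $D=R$ also requires $\gamma=0$. This leaves case 3, where $D=R=6$. ■

Case 3 says that **a generic complex $3\times12\times5$ tensor is a sum of six rank-$(2,2,1)$ terms in exactly one way**. It is a block analogue of the rare identifiable perfect formats of [16]. By contrast, a generic $4\times16\times5$ tensor has $\binom{20}{8}=125970$ decompositions in eight such terms.

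## VI. APPLICATION TO BLIND CDMA SEPARATION

We first consider an uncalibrated array, $\mathcal M=\mathbb P^{K-1}$. Under (A1), Theorem 2 and Corollary 2 show that generic uniqueness holds if and only if

$$L^2(R-1)<(LI-1)(K-1)\tag{11}$$

or we are in one of the cases of Corollary 2.

**Corollary 3.** For $R\ge2$ and $L<I$, condition (3) implies generic uniqueness.

*Proof.* Condition (3) forces $K\ge2$. Suppose that (11) fails. Then

$$L(R-1)\ge(I-1)(K-1),\qquad LR\ge(I-1)(K-1)+L\ge IK/2.$$

The last step uses $(I-2)(K-2)\ge0$. Multiplying the two inequalities gives $L^2\binom R2\ge\binom I2\binom K2$. Together with (3), this forces equality throughout. Hence $L=1$, $\min(I,K)=2$ and $R-1=(I-1)(K-1)$. These parameters are covered by cases 1 and 2 of Corollary 2. ■

The restriction $L<I$ is necessary. If $L=I\ge2$, condition (3) holds for large $J$ and $K$, but every basis of the span of the $\mathbf c_r$ gives a splitting of $S$.

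Uniqueness extends beyond the reach of rank-1 detection. Let

$$(I-1)(K-1)+2\le LR\le IK.$$

The set of $[\mathbf c]\in\mathbb P^{K-1}$ for which $\mathbb C^I\otimes\mathbf c\to V/S$ has a kernel is nonempty. Its codimension is at most $\max(0,q-I+1)\le K-2$. Hence $S$ contains infinitely many pairwise nonproportional rank-1 matrices outside the blocks. Each of them gives a linear relation among the tensors in the set $\Omega$ of [2, eq. (12)], whose independence the JBD reformulation requires.

This happens for $(I,K,L,R)=(8,2,3,3)$, which satisfies (3) when $J\ge9$. Thus the auxiliary conjecture of [2], that $\Omega$ is generically independent under (3), is false. The uniqueness that it was meant to imply nevertheless holds.

Table I compares the numbers of users. Its first row is the simulation setting of [2].

**Table I.** Largest $R$ allowed by each condition, for $J\ge LR$. The last two columns are exact.

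| $(I,K,L)$ | Condition (3) | Condition (4) | Uncalibrated array | Any array curve ($d=1$) |
|---|---|---|---|---|
| $(8,4,2)$ | 9 | 10 | 12 | 12 |
| $(4,32,2)$ | 39 | 46 | 55 | 62 |
| $(5,20,3)$ | 21 | not applicable | 30 | 32 |

The uniqueness statements remain valid for almost all physical parameters whenever these are Zariski dense in $\mathcal M$. This is the case for the unit-modulus responses of a uniform linear array. The counts and the nonuniqueness statements refer to complex decompositions.

## VII. CONCLUSION

In this paper, we have found the sharp generic uniqueness bound for the BCD-$(L,L,1)$ with a long second dimension and responses on an irreducible algebraic array manifold. The dimension of the manifold fixes the bound. For a smooth manifold, its degree enters the number of decompositions at the bound. Under (H1) and (H2), the same bound governs general families of subspaces, including multipath models.

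The symmetry argument of Section III requires all terms to have the same $L$. We have not counted the decompositions at the bound for singular manifolds. The proofs also do not provide an algorithm, and a closed-form solution in the range where rank-1 detection fails remains to be found.
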